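# A short proof of the convergence criteria of the ET method for four standard distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Girard and Diebolt (1998) described the relative error of the Exponential Tail (ET) approximation of an extreme quantile. Their theorem concerns the standardized Weibull, Normal, Lognormal and Gamma distributions, with target and threshold probabilities $n^{-p+o(1)}\le 1/n$ and $n^{-p'+o(1)}\gg 1/n$, where $0<p'\le1\le p$. We give a short proof that uses only first-order tail estimates. We recover all their convergence statements and orders of magnitude. Two of their leading constants are incorrect as printed, the Lognormal one in sign and the Gamma one in value, and we prove the corrected versions.

**Key-words:** Exponential Tail, Extreme quantiles, Mills' ratio.

## 1 Introduction

We study how far beyond the data the Exponential Tail method (Breiman, Stone and Kooperberg, 1990) can extrapolate. Let $X_{(1)}\le\dots\le X_{(n)}$ be an ordered i.i.d. sample from $F$. The target is $q_{\alpha_n}=(1-F)^{-1}(\alpha_n)$, where $0<\alpha_n\le 1/n$. The method keeps the $m_n$ largest observations and, with $c_n=m_n/n$, returns

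$$\hat q_{\alpha_n}=\hat u_n+\hat\sigma_n\ln\frac{c_n}{\alpha_n},\qquad \hat u_n=X_{(n-m_n)},\qquad \hat\sigma_n=\frac1{m_n}\sum_{j=1}^{m_n}\left(X_{(n-m_n+j)}-\hat u_n\right).$$

Girard and Diebolt (1998), hereafter GD, consider four standardized distributions. Each satisfies $1-F(x)\sim e^{-H(x)}$ as $x\to+\infty$, with $H$ as follows:

- Weibull with shape $\beta>0$: $H(x)=x^\beta$;
- Normal: $H(x)=x^2/2+\ln x+\ln\sqrt{2\pi}$;
- Lognormal: $H(x)=(\ln x)^2/2+\ln\ln x+\ln\sqrt{2\pi}$;
- Gamma with shape $\mu>0$: $H(x)=x-(\mu-1)\ln x+\ln\Gamma(\mu)$.

Their main result, Theorem 1, says when the deterministic part of the relative error tends to 0, and how fast. They split this error into three terms and control them through four lemmas. The leading term is a Taylor remainder of $H^{-1}$, for which the Lognormal case calls for a saddlepoint argument. The other two terms account for the difference between $1-F$ and $e^{-H}$.

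The subject was pursued by Girard and Diebolt (1999), and the closest later work is Albert, Dutfoy and Girard (2020). They also treat the error as a Taylor remainder. Using regular variation, they obtain convergence conditions and first-order equivalents for much larger classes of distributions. De Valk (2016, Proposition 1) gives a related obstruction for generalized Pareto approximations. In view of this work, we claim no priority for the formulas below. Our contribution is the proof.

We express $\ln(c_n/\alpha_n)$ in terms of the two *exact* quantiles and form the error before approximating them. The cancellation is then explicit, and leading-order estimates of the quantiles suffice. A single identity, (6) below, settles both the Normal and the Lognormal case. The proof of Theorem 1 differentiates no inverse function, so there is no second derivative to control between the two levels. It needs no auxiliary quantiles, regular variation theory or saddlepoint estimate.

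## 2 Assumptions and preliminary results

We work with the same sequences as GD:

**(S1)** $0<\alpha_n\le 1/n$, and $c_n=m_n/n\to0$ with integers $m_n\to+\infty$.

**(S2)** $-\ln\alpha_n=(p+\eta_n)\ln n$ and $-\ln c_n=(p'+\eta'_n)\ln n$, where $0<p'\le1\le p$ and $\eta_n,\eta'_n\to0$.

Omitting the index $n$, put

$$s=-\ln c_n,\qquad t=-\ln\alpha_n,\qquad h=t-s,\qquad \delta=h/s.$$

Then

$$h\ge\ln m_n\to+\infty\qquad\text{and}\qquad\delta\to p/p'-1. \tag{1}$$

In particular, $\delta\to0$ if and only if $p=p'=1$, and in that case $\delta\sim\eta_n-\eta'_n$.

We need two classical tail estimates, the first due to Gordon (1941). Their short proofs are recalled in the appendices. Let $\varphi$ and $\Phi$ be the standard Normal density and distribution function.

**Lemma 2.1**

*(i) For $x>0$, $\quad x\le\dfrac{\varphi(x)}{1-\Phi(x)}\le x+\dfrac1x$.*

*(ii) For the Gamma distribution, $1-F(x)\sim x^{\mu-1}e^{-x}/\Gamma(\mu)=e^{-H(x)}$ as $x\to+\infty$.*

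## 3 Main results

For large $n$, the deterministic counterpart of $\hat q_{\alpha_n}$ is

$$\tilde q_{\alpha_n}=u_n+\sigma_nh,\qquad u_n=(1-F)^{-1}(c_n),\qquad\sigma_n=1/H'(u_n).$$

This is the scale $\sigma_n$ used in the proofs of GD. Their Section 3 misprints $h=\ln(c_n/\alpha_n)$ as $\ln(\alpha_n/c_n)$, and we keep the sign in their definition of the estimator. The approximation, estimation and total errors are

$$\varepsilon_{app_n}=\frac{\tilde q_{\alpha_n}}{q_{\alpha_n}}-1,\qquad \varepsilon_{est_n}=\frac{\hat q_{\alpha_n}}{\tilde q_{\alpha_n}}-1,\qquad \varepsilon_n=\frac{\hat q_{\alpha_n}}{q_{\alpha_n}}-1.$$

### 3.1 Approximation error

For the Exponential distribution ($\beta=1$ or $\mu=1$), we have $\tilde q_{\alpha_n}=s+h=q_{\alpha_n}$, so the approximation error is zero.

**Theorem 1** *Assume* **(S1)** *and* **(S2)**.

*(i) Convergence.*

- *For the Weibull ($\beta\ne1$) and Normal distributions, $\varepsilon_{app_n}\to0$ if and only if $p=p'=1$.*
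- *For the Lognormal distribution, $\varepsilon_{app_n}\to0$ if and only if $p=p'=1$ and $(\eta_n-\eta'_n)\ln^{1/2}n\to0$.*
- *For the Gamma distribution, $\varepsilon_{app_n}\to0$ for all $0<p'\le1\le p$.*

*(ii) Rates. Suppose also that $\eta_n\ln n=q\ln\ln n+\mathcal O(1)$ and $\eta'_n\ln n=q'\ln\ln n+\mathcal O(1)$ for some constants $q,q'$. Then the following equivalents hold.*

| Distribution | Equivalent of $\varepsilon_{app_n}$ | Condition |
|---|---|---|
| Weibull, $\beta\neq1$ | $\dfrac{\beta-1}{2\beta^2}(q-q')^2\left(\dfrac{\ln\ln n}{\ln n}\right)^2$ | $p=p'=1$ |
| Normal | $\dfrac18(q-q')^2\left(\dfrac{\ln\ln n}{\ln n}\right)^2$ | $p=p'=1$ |
| Lognormal | $-\dfrac14(q-q')^2\dfrac{(\ln\ln n)^2}{\ln n}$ | $p=p'=1$ |
| Gamma, $\mu\ne1$ | $\dfrac{\mu-1}{p\ln n}\left(\dfrac p{p'}-1-\ln\dfrac p{p'}\right)$ | $p\ne p'$ |

Part (i) contains part (i) of GD's theorem and shows that their sufficient Lognormal condition is also necessary. Part (ii) covers their sequences, for which the $\mathcal O(1)$ terms are the constants $-\ln k$ and $-\ln k'$. Its last two rows correct theirs, as explained in Remark 3.1.

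**Proof.** Write $u=u_n$, $v=q_{\alpha_n}$ and $\sigma=\sigma_n$, so that

$$\varepsilon_{app_n}=\frac{\sigma h-(v-u)}{v}. \tag{2}$$

**Step 1. Weibull distribution.** Here $u^\beta=s$ and $v^\beta=t$, so $v=u(1+\delta)^{1/\beta}$ and $\sigma h=u\delta/\beta$. Hence

$$\varepsilon_{app_n}=W_\beta(\delta),\qquad\text{where}\quad W_\beta(x)=\frac{1+x/\beta-(1+x)^{1/\beta}}{(1+x)^{1/\beta}}. \tag{3}$$

For $\beta\ne1$, the function $(1+x)^{1/\beta}$ is strictly convex or strictly concave, so the continuous function $W_\beta$ vanishes on $[0,+\infty)$ only at 0. By (1), $\varepsilon_{app_n}\to0$ if and only if $p=p'=1$. In that case the binomial expansion gives

$$\varepsilon_{app_n}\sim\frac{\beta-1}{2\beta^2}(\eta_n-\eta'_n)^2. \tag{4}$$

**Step 2. Gamma distribution.** By Lemma 2.1(ii), $s=H(u)+o(1)$ and $t=H(v)+o(1)$. Thus $u\sim s$, $v\sim t$ and, by subtraction,

$$h-(v-u)=-(\mu-1)\ln(v/u)+o(1)\to-(\mu-1)\ln(p/p').$$

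Since $\sigma=u/(u-\mu+1)$, we also have

$$(\sigma-1)h=\frac{(\mu-1)h}{u-\mu+1}\to(\mu-1)(p/p'-1).$$

The numerator of (2) is the sum of these two quantities, and $v\sim p\ln n$. Therefore

$$\varepsilon_{app_n}\ln n\to\frac{\mu-1}{p}\left(\frac p{p'}-1-\ln\frac p{p'}\right). \tag{5}$$

This proves both Gamma statements, since the limit is nonzero when $\mu\ne1$ and $p\ne p'$.

**Step 3. Normal distribution.** Denote the two Normal quantiles by $a=u$ and $b=v$. Put $d=b-a$ and $w=\sigma h=h/(a+1/a)$. Since $h=\int_a^b\varphi/(1-\Phi)$, integrating Lemma 2.1(i) gives

$$h=ad+\frac{d^2}2+\theta\,\frac da\qquad\text{for some }\theta=\theta_n\in[0,1]. \tag{6}$$

Taking logarithms in the same lemma gives $a\sim\sqrt{2s}$ and $b\sim\sqrt{2t}$. By (6), $h/d=(a+b)/2+o(1)$, so

$$d\sim\frac{2h}{\sqrt{2s}+\sqrt{2t}}=\sqrt{2t}-\sqrt{2s}. \tag{7}$$

As $t/s$ is bounded and $h\to+\infty$, this implies $ad\to+\infty$, that is, $d/a=o(d^2)$. Using (6) again,

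$$w-d=\frac{d^2/2-(1-\theta)d/a}{a+1/a}\sim\frac{d^2}{2a}. \tag{8}$$

Consequently,

$$\varepsilon_{app_n}=\frac{w-d}{b}\sim\frac{d^2}{2ab}\sim\frac{(\sqrt t-\sqrt s)^2}{2\sqrt{st}}=W_2(\delta).$$

The conclusions of Step 1, including (4), therefore hold with $\beta=2$.

**Step 4. Lognormal distribution.** Keep $a,b,d,w$ from Step 3. Now $u=e^a$, $v=e^b$ and $H'(u)=e^{-a}(a+1/a)$, so $\sigma h=e^aw$. Thus (2) reads

$$\varepsilon_{app_n}=e^{-d}\left[(w-d)-(e^d-1-d)\right].$$

By (8), $w-d=o(d^2)$, whereas $e^d-1-d\ge d^2/2$. Hence, whether or not $d$ is bounded,

$$\varepsilon_{app_n}\sim(1+d)e^{-d}-1.$$

The function $(1+x)e^{-x}-1$ decreases strictly from 0 on $[0,+\infty)$ and is equivalent to $-x^2/2$ at 0. So $\varepsilon_{app_n}\to0$ if and only if $d\to0$. By (7),

$$d\sim\frac{\sqrt2}{\sqrt p+\sqrt{p'}}\,(p-p'+\eta_n-\eta'_n)\ln^{1/2}n,$$

which tends to 0 exactly under the condition in (i). In that case

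$$\varepsilon_{app_n}\sim-\frac{d^2}2\sim-\frac14(\eta_n-\eta'_n)^2\ln n. \tag{9}$$

**Step 5. Conclusion.** Only the first three rows of (ii) remain. There $h=(q-q')\ln\ln n+\mathcal O(1)$, so (1) forces $q>q'$. Substitute $\eta_n-\eta'_n\sim(q-q')\ln\ln n/\ln n$ in (4) and (9). □

**Remark 3.1** The two corrections can be checked separately from the proof.

- *Lognormal.* GD print the constant $+1/4$. However, their own Taylor remainder has the sign of $H''$, which is ultimately positive for the Normal distribution and negative for the Lognormal one.

- *Gamma.* GD print $(\mu-1)\ln(p/p')/(p\ln n)$. Up to sign, this is the result of replacing $\sigma_n$ by its limit 1, but $(\sigma_n-1)h$ is not negligible. For example, if $\mu=2$ then $1-F(x)=(1+x)e^{-x}$, and exactly
$$\tilde q_{\alpha_n}-q_{\alpha_n}=\frac h{u-1}-\ln\frac{1+v}{1+u}.$$
For $p=2$ and $p'=1$, this tends to $1-\ln2$, whereas the printed entry would give $\ln2$. The limit is still $1-\ln 2$ if $\sigma_n$ is taken to be the reciprocal hazard rate $1+1/u$ or the mean excess $1+1/(1+u)$.

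### 3.2 Estimation error

This complement is not needed for Theorem 1. It transfers the convergence criteria to the estimator itself, without treating the excesses as exactly exponential. The result is of a classical kind; see Davis and Resnick (1984) and Diebolt and Girard (2003) for limit distributions. We do not revisit the limit distributions in GD's separate Theorem 2.

**Theorem 2** *For each of the four distributions,* **(S1)** *implies that $\varepsilon_{est_n}\to0$ in probability. If* **(S2)** *also holds, Theorem 1(i) remains true with "$\varepsilon_{app_n}\to0$" replaced by "$\varepsilon_n\to0$ in probability".*

The proof is in the appendices.

## Appendices

### Proof of Lemma 2.1

(i) Since $\varphi'(y)=-y\varphi(y)$,

$$1-\Phi(x)\le\int_x^{\infty}\frac yx\,\varphi(y)\,dy=\frac{\varphi(x)}x=\int_x^\infty(1+y^{-2})\varphi(y)\,dy\le(1+x^{-2})(1-\Phi(x)).$$

(ii) The Gamma density $f=e^{-H}$ satisfies $-f'/f=H'\to1$, so $(1-F)/f\to1$ by l'Hôpital's rule. □

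### Proof of Theorem 2

In all four cases, the hazard rate $\lambda=F'/(1-F)$ is equivalent to $H'$. This is an identity for the Weibull distribution and follows from Lemma 2.1 for the others. Differentiating $H$ also gives $H''/H'^2\to0$ and $xH'(x)\to+\infty$. In particular, $\sigma_n=o(u_n)$.

Let $V(y)=(1-F)^{-1}(e^{-y})$ and $g=1/H'(V)$, so that $V(s)=u_n$ and $g(s)=\sigma_n$. At infinity,

$$V'=\frac1{\lambda(V)}\sim g\qquad\text{and}\qquad(\ln g)'=-\frac{H''(V)}{H'(V)\lambda(V)}\to0.$$

Hence, for fixed $\gamma\in(0,1)$ and all large $n$,

$$e^{-\gamma(1+|y|)}\le V'(s+y)/\sigma_n\le e^{\gamma(1+|y|)}\qquad\text{for all }y\ge-1. \tag{10}$$

Write $X_i=V(E_i)$, with $E_i$ i.i.d. $Exp(1)$, and set $E_{(0)}=0$. By Rényi (1953), the variables $(n-i+1)(E_{(i)}-E_{(i-1)})$, $1\le i\le n$, are again i.i.d. $Exp(1)$. So $S=E_{(n-m_n)}$ has mean $\sum_{i=m_n+1}^n1/i=s+o(1)$ and variance at most $1/m_n$. Moreover, the variables $Z_j=E_{(n-m_n+j)}-S$, $1\le j\le m_n$, are distributed as an ordered $Exp(1)$ sample.

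With probability tending to 1, we have $|S-s|\le1$. On this event, (10) gives $|\hat u_n-u_n|\le e^2\sigma_n=o(u_n)$. Since $\hat\sigma_n$ is the average of the differences $V(S+Z_j)-V(S)$, it also gives

$$\frac1{m_n}\sum_{j=1}^{m_n}Z_je^{-\gamma(2+Z_j)}\le\frac{\hat\sigma_n}{\sigma_n}\le\frac1{m_n}\sum_{j=1}^{m_n}Z_je^{\gamma(2+Z_j)}.$$

By the law of large numbers, these bounds converge in probability to $e^{-2\gamma}(1+\gamma)^{-2}$ and $e^{2\gamma}(1-\gamma)^{-2}$. As $\gamma$ is arbitrary, $\hat\sigma_n/\sigma_n\to1$ in probability.

For large $n$, both $u_n$ and $\sigma_nh$ are positive, so $1+\varepsilon_{est_n}$ is a convex combination of $\hat u_n/u_n$ and $\hat\sigma_n/\sigma_n$. It therefore tends to 1 in probability. The last assertion follows from $1+\varepsilon_n=(1+\varepsilon_{est_n})(1+\varepsilon_{app_n})$. □
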